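# A SHORT CONVERGENCE PROOF FOR BRANCH-AND-CUT ON CHANCE-CONSTRAINED PROBLEMS WITH INTEGER RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of finite convergence for the decomposition algorithm of Lodi, Malaguti, Monaci, Nannicini, and Paronuzzi for chance-constrained problems with mixed-integer convex recourse. As in their work, there are finitely many scenarios, the first-stage set is compact, and subproblems are solved exactly. The proof consists of one estimate on the depth of a cut and one counting argument. The original theorem, read literally, is false, and we correct it in two respects. First, the returned point is feasible within the tolerance $\epsilon$ and costs no more than the true optimum, but it need not be optimal for the fully $\epsilon$-relaxed problem. Second, we fix three details that the algorithm leaves open: ties in the master problem, the schedule of an inner tolerance, and the action taken when no branching variable exists. Examples show that none of these corrections can be omitted.

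**Key words.** Chance constraints; Integer recourse; Branch-and-cut; Spatial branching; Finite convergence

**AMS subject classifications.** 90C11, 90C15, 90C57

## 1. Introduction.

This paper concerns the *two-stage chance-constrained problem*

$$\min\{cx : \Pr(x\in C_x(\omega))\ge 1-\alpha,\ x\in X\}. \tag{CCP}$$

Here $X\subseteq\mathbb R^n$ is compact, $\omega$ takes finitely many values, and $C_x(\omega)$ is the set of first-stage decisions that admit a feasible recourse under $\omega$. Integer recourse variables make $C_x(\omega)$ nonconvex, so linear cuts in $x$ alone cannot describe it.

Branch-and-cut decompositions of (CCP) were developed by Luedtke [10] for polyhedral recourse, and in [9] for convex recourse. Lodi, Malaguti, Monaci, Nannicini, and Paronuzzi [8] treat mixed-integer convex recourse by combining cuts for the convex hull with spatial branching. Their main result, Theorem 2.9, asserts finite convergence for every tolerance $\epsilon>0$. Its proof, the only one we know, rests on four propositions about the separation routine. It then shows that the iterates at a node approach a convex hull, and uses a covering argument to bound the alternations between cutting and branching. All our references to [8] are to the preprint; we have not consulted the journal version.

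The ideas we use have a long history. The compactness argument for cutting planes is due to Kelley [6], and it is applied to nonconvex cuts that remove a norm ball in [1, 5]. The separation routine of [8] is a fully corrective form of the methods of Frank and Wolfe [3] and Gilbert [4]. Thuerck, Sofranac, Pfetsch, and Pokutta [12] derive separating inequalities from a small Frank–Wolfe gap. Sherali and Zhu [11] exploit the exactness of convexification at a vertex of a box, and so does [8]. Our cut at such a vertex is an $\ell_1$ reverse norm cut [1] that happens to be linear, like the integer L-shaped cut of [7]; see [2] for this connection.

In this paper we apply Kelley's argument once to an entire path of the search tree, instead of node by node. All but finitely many cuts on a path remove a ball of fixed radius, so the path carries finitely many cuts. Once cutting stops, the current point stays fixed, and it can be branched on at most $n$ times. The argument needs no convergence to a convex hull and no measure of the progress made by branching. It uses no result of [8].

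We do not prove the literal wording of [8, Theorem 2.9], because it is false. That wording claims optimality for the problem in which every scenario set is enlarged by the full amount $\epsilon$, which already fails in dimension one. We prove the guarantee announced in the introduction of [8]: finite termination with a point that is optimal for a relaxation of (CCP) by at most $\epsilon$. We keep the same problem class and the same freedom in choosing nodes and branching variables. We need three rules, (R1)–(R3) below. The first is used tacitly in [8], the second makes precise a footnote there, and the third applies only where the original algorithm is undefined.

Section 2 describes the algorithm and contains the whole proof. Section 3, on which the proof does not depend, gives the counterexamples. Section 4 concludes.

## 2. Decomposition algorithm for (CCP).

We write $\|\cdot\|$ for the Euclidean norm, and $S+\epsilon$ for the set of points within distance $\epsilon$ of some point of $S$. The setting is that of [8]:

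1. there are $h$ scenarios $\omega^1,\dots,\omega^h$, with probabilities $p_1,\dots,p_h$;
2. $C_k:=C_x(\omega^k)$ is the projection onto the $x$-space of a set defined by convex constraints and integrality requirements;
3. $X$ is closed and contained in $B_0:=[-U,U]^n$, where $U>0$.

As in [8], every subproblem is solved exactly and attains its optimum when feasible. Let $D$ be the diameter of $B_0$, and let $P_k\supseteq C_k$ be the convex set obtained by dropping integrality before projecting. For $\epsilon\ge0$, let $\operatorname{val}(\epsilon)$ be the value of

$$\min\Big\{cx : x\in X,\ z\in\{0,1\}^h,\ \sum_{k=1}^h p_kz_k\le\alpha,\ \ z_k=0\Rightarrow x\in C_k+\epsilon\ \ \forall k\Big\}, \tag{CCP$_\epsilon$}$$

with value $+\infty$ in case of infeasibility. Thus (CCP$_0$) is (CCP).

Fix $\epsilon>0$, and let $\eta>0$ be the tolerance of the separation routine $\mathcal C$ of Section 2.2. The algorithm in [8] has $\eta=\epsilon$, while the proof there takes $\eta=\sqrt\epsilon$. We allow any value.

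A *node* consists of a box $B=\prod_j[\ell_j,u_j]$, fixings of some variables $z_k$, and a list of cuts. The root has box $B_0$, no fixings, and no cuts. The *relaxation* of a node minimizes $cx$ over $x\in X\cap B$ and $z\in[0,1]^h$, subject to $\sum_kp_kz_k\le\alpha$, the fixings, and the cuts.

A *cut for scenario $k$* has the form $a^\top x\le\beta+Mz_k$. Here $a^\top x\le\beta$ is valid for $C_k\cap B$, and $M$ makes the cut redundant on $B_0$ when $z_k=1$. Children inherit all cuts. A cut generated before any spatial branching, that is, with $B=B_0$, may also be *shared* with all open nodes.

**Algorithm 2.1** (Decomposition algorithm of [8]). While there is an open node, select any one and process it as follows.

1. Solve the relaxation. Close the node if the relaxation is infeasible or its value is at least the cost of the incumbent. Otherwise let $(\hat x,\hat z)$ be an optimal solution.
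2. If some $\hat z_k$ is fractional, replace the node by two children, with $z_k=0$ and $z_k=1$. Otherwise continue, and call scenario $k$ *active* if $\hat z_k=0$.
3. (Case 1) If $\hat x\notin P_k+\epsilon$ for some active $k$, add the cut of Section 2.1 and go to step 1.
4. (Case 2) Call $\mathcal C(\hat x,C_k\cap B)$ for each active $k$ in turn. As soon as an inequality is returned, add the corresponding cut and go to step 1.
5. If $\hat x\in C_k+\epsilon$ for all active $k$, make $(\hat x,\hat z)$ the incumbent and close the node.
6. (Case 3) Otherwise choose any $j$ with $\ell_j<\hat x_j<u_j$, and replace the node by two children, with $x_j\le\hat x_j$ and $x_j\ge\hat x_j$.

At the end, return the incumbent, or "infeasible" if there is none.

A *path* is a finite or infinite sequence of nodes that starts at the root, each node being a child of the previous one. We complete the algorithm with the following rules.

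- **(R1)** If the last solution of a node is feasible, hence optimal, for the relaxation of a child, then step 1 at that child returns it.
- **(R2)** If $\mathcal C$ is called infinitely often along a path, the initial values $\zeta^0$ of its inner tolerance in these calls tend to zero.
- **(R3)** If no index $j$ is available in step 6, add the cut of Section 2.3 and go to step 1.

Rule (R1) describes an ordinary warm start. It is implicit in the claim of [8] that repeated branching turns $\hat x$ into a corner of the box. For (R2), footnote 1 of [8] reduces the inner tolerance after every fixed number of calls at a node. It suffices to halve it each time and to pass both its value and the call counter to the children.

Set $\delta:=\min\{\eta/2,\ \epsilon/\sqrt n\}$. We call an inequality $a^\top x\le\beta$ generated at $\hat x$, and the corresponding cut, *deep* if

$$a^\top x\le\beta\quad\Longrightarrow\quad\|x-\hat x\|\ge\delta .$$

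When the set to be separated from $\hat x$ is empty, we use the inequality $0\le-1$, which is valid and deep.

### 2.1. Case 1: cuts for the continuous relaxation.

If $\bar x$ is the point of a convex set $P$ nearest to $\hat x$, then

$$(\hat x-\bar x)^\top(x-\bar x)\le0\qquad\text{for all }x\in P. \tag{2.1}$$

Moreover, every $x$ that satisfies this inequality has

$$\|\hat x-x\|^2\ge\|\hat x-\bar x\|^2+\|x-\bar x\|^2, \tag{2.2}$$

as one sees by expanding the square. Step 3 uses (2.1) with $P=P_k$. This inequality is valid, and it is deep by (2.2), since $\|\hat x-\bar x\|>\epsilon$.

### 2.2. Case 2: cuts for the convex hull.

The following routine is Algorithm 2.4 of [8], with its subroutine written out. Its input is a point $\hat x\in B_0$ and a nonempty set $K\subseteq B_0$.

**Algorithm 2.2** ($\mathcal C(\hat x,K)$). Find a point $x^1\in K$ nearest to $\hat x$, and return "no cut" if $\|\hat x-x^1\|\le\eta$. Otherwise, let $\zeta$ run through a sequence $\zeta^0>\zeta^1>\cdots$ tending to zero, and perform the following *round* for each value.

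1. Set $S\leftarrow\{x^1\}$ and $\bar x\leftarrow x^1$.
2. Set $\tilde x\leftarrow\bar x$. Add to $S$ a maximizer $v$ of $(\hat x-\tilde x)^\top x$ over $K$, and let $\bar x$ be the point of $\operatorname{Conv}(S)$ nearest to $\hat x$.
3. If $\|\hat x-\bar x\|\le\eta$, return "no cut". If $\|\hat x-\tilde x\|-\|\hat x-\bar x\|>\zeta$, go to step 2.
4. Set $a\leftarrow\hat x-\bar x$ and $\beta\leftarrow\max_{x\in K}a^\top x$. If $a^\top\hat x>\beta$, return $a^\top x\le\beta$.

PROPOSITION 2.1. *Every call to $\mathcal C$ terminates, and any inequality it returns is valid for $K$. If $\zeta^0\le\zeta^*:=\eta^4/(8D^3)$, any inequality it returns is deep.*

*Proof.* Validity follows from the choice of $\beta$. Each round is finite, because every return to step 2 follows a decrease of $\|\hat x-\bar x\|$ by more than $\zeta$.

Consider a round with $\zeta\le\zeta^*$ that reaches step 4, so that $\|a\|>\eta$. Both $\tilde x$ and $v$ lie in $\operatorname{Conv}(S)$. By (2.2) and the test in step 3,

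$$\|\tilde x-\bar x\|^2\le\|\hat x-\tilde x\|^2-\|\hat x-\bar x\|^2\le2D\zeta .$$

By (2.1) we have $a^\top(v-\bar x)\le0$. Hence, for every $x\in K$,

$$a^\top(x-\bar x)\le a^\top(x-v)=(\hat x-\tilde x)^\top(x-v)+(\tilde x-\bar x)^\top(x-v)\le 0+D\sqrt{2D\zeta}\le\frac{\eta^2}{2},$$

where the first term is nonpositive by the choice of $v$. It follows that

$$a^\top\hat x-\beta\ge\|a\|^2-\eta^2/2\ge\|a\|^2/2 .$$

The round therefore returns its inequality, and by Cauchy–Schwarz every solution of that inequality is at distance at least $\|a\|/2>\eta/2$ from $\hat x$. So the call ends no later than the first round with $\zeta\le\zeta^*$, and both remaining claims follow. ∎

### 2.3. Case 3: no variable to branch on.

Rule (R3) applies when $\hat x$ is a vertex of $B$ and $\hat x\notin C_k+\epsilon$ for some active $k$. Let $\sigma_j=1$ if $\hat x_j=\ell_j$, and $\sigma_j=-1$ otherwise. Every $x\in C_k\cap B$ satisfies $\sigma^\top(x-\hat x)=\|x-\hat x\|_1\ge\|x-\hat x\|>\epsilon$. Hence the inequality

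$$\sigma^\top(x-\hat x)\ge\epsilon \tag{2.3}$$

is valid for $C_k\cap B$. It is deep because $\|\sigma\|=\sqrt n$. Rule (R3) adds it as a cut for scenario $k$.

### 2.4. Convergence of Algorithm 2.1.

THEOREM 2.2. *Let Assumptions 1–3 hold, let subproblems be solved exactly, and let $\epsilon,\eta>0$. With rules (R1)–(R3), and with any choice of nodes and branching variables, Algorithm 2.1 terminates after finitely many nodes and finitely many calls to $\mathcal C$. Moreover:*

*(i) it returns "infeasible" if (CCP$_\epsilon$) is infeasible, and it returns a point if (CCP) is feasible;*

*(ii) a returned point $(x^*,z^*)$ is feasible for (CCP$_\epsilon$) and satisfies $cx^*\le\operatorname{val}(0)$. In particular, it is optimal for a relaxation of (CCP) in which each $C_k$ is replaced by a set $C_k'$ with $C_k\subseteq C_k'\subseteq C_k+\epsilon$.*

*Proof.* We first show that *only finitely many cuts are generated along any path*. By (R2) and Sections 2.1–2.3, all but finitely many of them are deep. Suppose that a deep cut for scenario $k$ is generated at $\hat x$, and that a later cut on the path, for the same scenario, is generated at $\hat x'$. The solution containing $\hat x'$ satisfies the earlier cut and has $z_k=0$, so $\|\hat x'-\hat x\|\ge\delta$. The bounded set $B_0$ contains no infinite set of points at mutual distance at least $\delta$, and there are only $h$ scenarios. This proves the claim.

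Each return to step 1 generates a cut, so each node is processed in finitely many steps, with finitely many calls to $\mathcal C$. Fewer than $2^{h+1}$ nodes arise by branching on $z$ alone, so only finitely many cuts are ever shared.

Suppose that the tree is infinite. Since it is binary, it contains an infinite path, by König's lemma. At most $h$ branchings on this path are on $z$. Hence, from some node on, the path gains no new cut, either generated or shared, and all its branchings are spatial. A spatial branching leaves $(\hat x,\hat z)$ feasible in both children, so by (R1) the point $\hat x$ is constant on this part of the path. Each branching puts one more coordinate of $\hat x$ at a bound, and that coordinate is never branched on again. At most $n$ further branchings are thus possible, a contradiction. The algorithm therefore terminates.

By step 5, every incumbent is feasible for (CCP$_\epsilon$). Now fix a feasible solution $(x,z)$ of (CCP$_0$). At all times, either $(x,z)$ is feasible for the relaxation of an open node, or there is an incumbent of cost at most $cx$. Indeed, this holds at the root, and it is preserved by valid cuts and by branching. When a node whose relaxation contains $(x,z)$ is closed, the incumbent costs at most the value of that relaxation, hence at most $cx$, and its cost never increases afterwards. No node is open at termination, which gives (i) and $cx^*\le\operatorname{val}(0)$.

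Finally, let $C_k'=C_k\cup\{x^*\}$ if $z_k^*=0$, and $C_k'=C_k$ otherwise. Then $(x^*,z^*)$ is feasible for the resulting relaxation. Any feasible solution of that relaxation with $x\ne x^*$ is feasible for (CCP$_0$), so it costs at least $cx^*$. ∎

*Remark* 2.3. If $\eta\le\epsilon/\sqrt n$, rule (R3) is never invoked. In the situation of Section 2.3, inequality (2.3) holds strictly on $\operatorname{Conv}(C_k\cap B)$. Every point of this hull is then farther than $\eta$ from $\hat x$, so step 4 of Algorithm 2.1 has already found a cut. Also, (R2) can be replaced by a constant choice $\zeta^0\le\zeta^*$, which makes every cut deep.

## 3. Necessity of the corrections.

In all examples $h=1$ and $\alpha=0$, so the single scenario is always active. We take $\eta=\epsilon$ and write $C$ for $C_1$. Each $C$ is the projection of a mixed-integer linear set. Since $P_1\supseteq\operatorname{Conv}(C)$, Case 1 does not occur when $\hat x\in\operatorname{Conv}(C)+\epsilon$.

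### 3.1. The optimality claim.

Theorem 2.9 of [8] states that the algorithm returns an optimal solution of (CCP$_\epsilon$) whenever that problem is feasible. Let $U=1$, $X=[-1,1]$, $C=P_1=[0,1]$, $c=1$, and $\epsilon=1/2$. The first solution is $-1$, Case 1 adds $x\ge0$, and the algorithm returns $0$. However, $\operatorname{val}(\epsilon)=-1/2$. With $X=[-1,-1/2]$, the algorithm returns "infeasible" although (CCP$_\epsilon$) is feasible. Rules (R1)–(R3) play no role in these runs. The cause is that cuts are valid for $C$ but not for $C+\epsilon$.

### 3.2. Ties in the relaxation.

Let $U=1$, $X=[-1,1]\times\{0\}$, $C=[-1,1]\times\{-1,1\}$, $c=0$, and $\epsilon=1/2$. Without (R1), step 1 may always return the midpoint of $X\cap B$, and step 6 may always choose $x_1$. Then $\hat x$ always lies in $\operatorname{Conv}(C\cap B)$ and is at distance $1$ from $C$. No cut or incumbent is ever found, and branching never ends.

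### 3.3. The inner tolerance.

Suppose that $\zeta^0$ is halved after every call but, contrary to (R2), restarts from $1/2$ at each node. Let $U=3$ and $\epsilon=5/4$, and maximize $x_1$ over $X=\{(s,1,0,s):0\le s\le3/2\}$ with

$$C=\{t_1,t_2,t_3\}\times[-3,3],\qquad t_1=(0,0,-1),\quad t_2=(0,0,2),\quad t_3=(2,0,-3).$$

No point of $X$ lies in $C+\epsilon$, so there is never an incumbent. Consider $\hat x=(s,1,0,s)$ with $1<s\le3/2$, and break ties in $\mathcal C$ by taking the fourth coordinate equal to $s$. The point $(4/5,0,0,s)$ lies on the segment from $(t_2,s)$ to $(t_3,s)$ and within $\epsilon$ of $\hat x$, so Case 1 does not occur.

The routine starts at $(t_1,s)$, adds $(t_2,s)$, and moves to $(0,0,0,s)$. The distance falls from $\sqrt{s^2+2}$ to $\sqrt{s^2+1}>\epsilon$, a decrease strictly between $1/4$ and $1/2$.

- If $\zeta^0=1/2$, the routine returns $sx_1+x_2\le2s$. This moves the solution to the parameter $s'=2-1/s\in(1,s)$.
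- If $\zeta^0=1/4$, the routine goes on, adds $(t_3,s)$, and returns "no cut".

Thus the root, where $s=3/2$, generates one cut and may then branch on $x_4$ at $s'$. The child with $x_4\le s'$ behaves in the same way, and so on forever.

### 3.4. Vertices of the box.

Let $U=1$, $X=[-1,1]^2$, $C=\{(0,-1),(-1,0)\}$, $c=(1,1)$, and $\epsilon=3/4$. The root solution $(-1,-1)$ is at distance $1>\epsilon$ from $C$, and at distance $1/\sqrt2<\epsilon$ from the midpoint of its two elements. The routine $\mathcal C$ reaches this midpoint in its first iteration and returns "no cut". Both coordinates are at a bound, so without (R3) the algorithm cannot proceed. In particular, a vertex of $B$ that lies in $\operatorname{Conv}(C\cap B)+\epsilon$ need not lie in $C+\epsilon$, contrary to a step in the proof in [8].

## 4. Conclusions.

Under rules (R1)–(R3), finite convergence of the algorithm of [8] follows from two facts. Only finitely many deep cuts fit along a path, and a fixed point can be branched on only $n$ times. The proof of Theorem 2.2 uses nothing about the cuts beyond their validity and depth. It therefore applies unchanged to any terminating separation routine whose cuts are valid and deep.
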